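\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf #1}}

\title{Stochastic $k$-Center on a Line:\\ Lower Bounds and a Separation of the Two Uncertainty Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic $k$-center problem asks for $k$ centers that minimize the expected maximum distance from a set of independent uncertain points. Huang and Li (SODA 2017) gave a PTAS for constant $k$ and constant dimension, in both the existential and the locational uncertainty model. We study how far this result can be improved. On a line, where the deterministic problem is easy, we prove that the stochastic problem is NP-hard, and W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it has no $(1+\e)$-approximation in time $f(k)(n/\e)^{o(k)}$.

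For unbounded $k$, a PTAS can exist only in dimension one (unless $\mathrm P=\mathrm{NP}$), and there the two models have different complexities. We give schemes with running time $2^{O(1/\sqrt\e)}n^{O(1)}$ in the existential model and $2^{O(\e^{-1}\log^2(1/\e))}n^{O(1)}$ in the locational model. Under Gap-ETH, the dependence on $\e$ must be $2^{\Omega(1/\sqrt\e)}$ and $2^{\Omega(1/\e)}$, respectively. ETH alone implies that the exponents $1/2$ and $1$ are optimal.
\end{abstract}

\section{Introduction}

Facilities often have to be placed before the demand is known. If the demand is described by a probability distribution, a natural goal is to minimize the expected distance of the worst served client. Huang and Li~\cite{HL17} showed that this problem can be approximated arbitrarily well when the dimension and the number of facilities are constant. In this paper, we ask how much running time the uncertainty itself costs. We work on the real line, where the deterministic problem is solvable in polynomial time~\cite{MT83}, so that any hardness is due to the uncertainty. We begin with the models and the problem.

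\topic{Stochastic Geometry Models:}
An instance consists of a finite set $S\subset\R^d$ of locations and a finite set of independent nodes. Node $i$ appears at $s\in S$ with probability $p_{is}$. A \emph{realization} $P\subseteq S$ is the set of occupied locations.
\begin{enumerate}
\item Existential uncertainty model: each node has a single location $s_i$. It appears there with probability $p_i$ and is absent otherwise. We also call such a node a point, and call it \emph{certain} if $p_i=1$.
\item Locational uncertainty model: a node may have several locations, and $\sum_s p_{is}=1$ for every $i$.
\end{enumerate}
All numbers are rational, and $n$ denotes the length of the input.

\topic{Stochastic $k$-Center:}
A \emph{solution} is a nonempty set $F\subset\R^d$ of at most $k$ centers.

\begin{definition}
Let $\K(P,F)=\max_{s\in P}\dist(s,F)$, with $\K(\emptyset,F)=0$. The cost of a solution $F$ is $\K(F)=\E_P[\K(P,F)]$, and $\OPT$ is the minimum cost. For $0<\e\le1/2$, a $(1+\e)$-approximation is a solution of cost at most $(1+\e)\OPT$.
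\end{definition}

\subsection{Previous Results and Our Contributions}

Cormode and McGregor~\cite{CM08} introduced the problem in finite metrics, and Guha and Munagala~\cite{GM09} obtained a constant factor approximation. In Euclidean space, approximation schemes for $k=1$ appear in~\cite{MSF14,KM19}. The PTAS of Huang and Li~\cite{HL17} handles constant $k$ and $d$ in both models. In the existential model it runs in time $n^{O(\e^{-(2d+2)}dk^5)}$. Abbasi et al.~\cite{ABB23} gave schemes with running time $f(k,\e)n^{O(1)}$ for clustering under general monotone norms. Recently, Gelten, Monemizadeh, M\"uller and Munteanu~\cite{GMMM26} gave a randomized scheme for stochastic $k$-center in any dimension, whose running time is $2^{\tilde O(k^4/\e^6)}$ times a nearly linear function of the input size.

For unbounded $k$ and $d\ge2$, even the deterministic problem is APX-hard~\cite{FG88}. For $d=1$, Huang and Li refer to an exact algorithm of Wang and Zhang~\cite{WZ15}. However, that algorithm minimizes the largest \emph{expected} distance of a node, which is a different objective. We are not aware of a published hardness result for the expected maximum on a line.

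\topic{Dependence on $k$:}
Our first result is that the problem is already hard on a line.

\begin{theorem}\label{thm:k}
In either model, stochastic $k$-center on a line is NP-hard when $k$ is part of the input, and has no FPTAS unless $\mathrm P=\mathrm{NP}$. For any computable $f$, it has no $(1+\e)$-approximation algorithm with running time $f(k)(n/\e)^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$, and none with running time $f(k)(n/\e)^{o(k)}$ unless ETH fails.
\end{theorem}

On a line, time $(n/\e)^{O(k)}$ is easy to achieve (see Lemma~\ref{lm:cand}), so the last bound is tight. The lower bounds hold in every $\R^d$, since projecting the centers onto the line of the input increases no distance. In particular, under ETH, the running time $O(n\log k)+(k/\e)^{O(k^{1-1/d})}$ of deterministic $k$-center~\cite{AP02} does not extend to uncertain points in any dimension.

\topic{Dependence on $\e$:}
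Our main results concern unbounded $k$. On a line, the assumption of~\cite{HL17} that $k$ is constant can be removed, and we determine the price in terms of $\e$.

\begin{theorem}\label{thm:exist}
Consider the existential model on a line, with $k$ part of the input.
\begin{enumerate}
\item A $(1+\e)$-approximation can be computed in time $2^{O(1/\sqrt\e)}n^{O(1)}$.
\item Under Gap-ETH, there is a constant $c>0$ such that time $2^{c/\sqrt\e}n^{O(1)}$ is impossible. Under ETH, time $2^{O(\e^{-b})}n^{O(1)}$ is impossible for every $b<1/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:loc}
Consider the locational model on a line, with $k$ part of the input.
\begin{enumerate}
\item A $(1+\e)$-approximation can be computed in time $2^{O(\e^{-1}\log^2(1/\e))}n^{O(1)}$.
\item Under Gap-ETH, there is a constant $c>0$ such that time $2^{c/\e}n^{O(1)}$ is impossible. Under ETH, time $2^{O(\e^{-b})}n^{O(1)}$ is impossible for every $b<1$. Both bounds hold even if each node has at most three locations.
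\end{enumerate}
\end{theorem}

Thus, under ETH, the locational model is strictly harder to approximate than the existential model. Under Gap-ETH, the existential bounds match up to the constant in the exponent. A factor $\log^2(1/\e)$ remains between the exponents of the locational bounds. All algorithms in this paper are deterministic.

\topic{Our techniques:}
Two points at distances $d$ and $d'$ from their centers, each present with probability $\tau$, contribute a term $\frac{\tau^2}{2}|d-d'|$ to the expected maximum. This term couples the two centers, however far apart they are. We give each such pair its own narrow window of distances. This lets us couple the centers along the edges of any graph, although they lie on a line.

The exponents arise as follows. To fit $N$ pairs, we use probabilities and windows of size about $1/N$. The couplings then have total strength $N\cdot N^{-2}\cdot N^{-1}=N^{-2}$, so accuracy $\e$ decides a problem of size $1/\sqrt\e$. In the locational model, two locations can be coupled through a shared node, with no window. The total strength is then $N^{-1}$.

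For the existential algorithm, we replace the objective by a tangent, which dynamic programming can minimize. The tangent is specified by a guess of the distribution function of the optimal radius. The loss is quadratic in the error of the guess, so accuracy $\sqrt\e$ suffices. The classical entropy bound for monotone functions~\cite{BS67} then leaves $2^{O(1/\sqrt\e)}$ guesses. For the locational algorithm, we show that the nodes can be merged at random into $1/\e$ buckets at a loss of $1+O(\e)$. The merged objective is controlled by $O(\e^{-1}\log(1/\e))$ additive quantities.

\subsection{Other Related Work}

When the total probability is small, the existential problem is close to weighted $k$-median~\cite{MSF14,GMMM26}, which is polynomial on a line~\cite{HT91}. Conditional lower bounds in constant dimension $d\ge2$ are known for deterministic $k$-center~\cite{BBC26} and for discrete $k$-median~\cite{CKSS26}.

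Several of our tools are familiar from other settings. Enumerating linear objectives is a standard way to minimize a concave function of low rank~\cite{GR13}. Guessing a profile of the optimal solution is used for ordered median~\cite{AS19} and for maximizing an expected maximum~\cite{SS21}. Our locational algorithm uses approximate Pareto sets~\cite{PY00}. Encoding vertices by integers with few additive relations is a common device in reductions from Clique, see e.g.~\cite{ALW14}.

\section{Preliminaries}

\paragraph{The distribution of the radius}
From now on $d=1$, and $z_+=\max(z,0)$. For a solution $F$ and $t\ge0$, let $m_i(t)=\sum_{s:\dist(s,F)>t}p_{is}$. By independence,
\begin{equation}\label{eq:cost}
\K(F)=\int_0^\infty\bigl(1-G_F(t)\bigr)\,dt,\qquad G_F(t)=\Pr[\K(P,F)\le t]=\prod_i\bigl(1-m_i(t)\bigr).
\end{equation}
Hence $\K(F)$ can be evaluated in polynomial time.

We allow existential points to coincide, since coincident points can be merged into one. An existential instance with a certain point $s_0$ is equivalent to a locational instance: place every absent node at $s_0$.

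\paragraph{Complexity assumptions}
ETH~\cite{IPZ01} states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. Gap-ETH~\cite{Din16,MR17} makes the same assertion for distinguishing satisfiable formulas with $O(N)$ clauses from those in which every assignment violates some fixed fraction of the clauses. We use two known results. Let $\alpha$ denote the independence number of a graph.

\begin{lemma}[\cite{DF95,CHKX06}]\label{lm:clique}
Deciding whether an $N$-vertex graph has a clique of size $D$ is NP-hard, and W[1]-hard with parameter $D$. Under ETH, it cannot be done in time $f(D)N^{o(D)}$ for any computable $f$.
\end{lemma}

\begin{lemma}[\cite{PY91,IPZ01,Din07}]\label{lm:gap}
There are an integer $\Delta\ge1$ and a rational $\gamma\in(0,1)$ with the following property. Given an $N$-vertex graph of maximum degree at most $\Delta$ and an integer $1\le a\le N$, consider distinguishing $\alpha\ge a$ from $\alpha\le a-\gamma N$. Under Gap-ETH, this cannot be done in time $O(2^{\delta N})$, for some $\delta>0$. Under ETH, it cannot be done in time $2^{O(N^b)}$ for any $b<1$.
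\end{lemma}

The Gap-ETH statement comes from the linear size reductions of~\cite{PY91}. For the ETH statement, one first applies the sparsification lemma~\cite{IPZ01} and the PCP theorem with quasilinear size~\cite{Din07}.

For a vertex set $U$, let $e(U)$ be the number of edges inside $U$. Deleting one end of each such edge shows that
\begin{equation}\label{eq:alpha}
\alpha\ge|U|-e(U).
\end{equation}

\section{Lower Bounds}

\subsection{Existential uncertainty model}

The proof has two steps. We first show that the objective can simulate a large class of piecewise linear functions. We then encode Clique and Independent Set by functions of this class.

\begin{definition}\label{def:kink}
A \emph{kink function} of size $T$ is a function $H:[-1,1]^D\to\R$ with rational data, given as
\[
H(x)=w_0+\sum_{u=1}^Dw_ux_u+\sum_{c\in A^+}|x_{u_c}+\sigma_cx_{v_c}-\theta_c|-\sum_{c\in A^-}|x_{u_c}-\theta_c|,
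\]
where $\sigma_c\in\{-1,1\}$, $|\theta_c|\le2$, and each of $D$, $|A^+|$, $|A^-|$ and $\sum_{u\ge1}|w_u|$ is at most the integer $T$. Terms may be repeated, and $u_c=v_c$ is allowed.
\end{definition}

\topic{Step 1: Simulating a kink function}

\begin{lemma}[main lemma]\label{lm:sim}
Given a kink function $H$ of size $T$ in $D$ variables and a rational $\beta\in(0,1]$, one can construct in polynomial time an existential instance on a line, with $k=2D$ and with a certain point, that has the following property. For $\e=\beta^3/(10^9T^2)$, the value $\min H$ can be computed up to an additive error $2\beta T$ from any $(1+\e)$-approximation, in polynomial time.
\end{lemma}

\begin{proof}
Put
\[
\eta=\frac1{100T},\qquad\tau=\frac{\beta}{1000T},\qquad\rho=\frac{\eta\tau^2}2.
\]
For $1\le u\le D$, let $z_u=100u$ and $a_u=z_u+20$. We represent $x\in[-1,1]^D$ by the solution
\[
F(x)=\{z_u+\eta x_u:1\le u\le D\}\cup\{a_u:1\le u\le D\}.
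\]

\emph{Construction.} The certain points are $a_u\pm1$ and $z_u\pm(1-\eta)$, for all $u$. Their largest distance to $F(x)$ is exactly $1$. The other points form groups of three kinds.
\begin{enumerate}
\item One \emph{midpoint group} contains, for each $c\in A^-$, the point $z_{u_c}+10+\eta\theta_c/2$ with probability $\tau^2$. Its distance to $F(x)$ is
\[
\min\Bigl\{10+\frac{\eta\theta_c}2-\eta x_{u_c},\ 10-\frac{\eta\theta_c}2\Bigr\}
=10-\frac\eta2x_{u_c}-\frac\eta2|x_{u_c}-\theta_c|,
\]
which is within $2\eta$ of $10$.
\item Number the terms of $A^+$ as $c=1,2,\dots$, and let $r_c=5-8\eta c$. The \emph{pair group} $c$ consists of the points $z_{u_c}-r_c$ and $z_{v_c}+\sigma_c(r_c+\eta\theta_c)$, each with probability $\tau$. Their distances to $F(x)$ are
\[
d_c=r_c+\eta x_{u_c},\qquad d'_c=r_c+\eta(\theta_c-\sigma_cx_{v_c}).
\]
Both are within $3\eta$ of $r_c$.
\item For each $u$, the \emph{correction group} $u$ is the single point $z_u-\chi_u(3-8\eta u)$ with probability $q_u$. Its distance to $F(x)$ is $3-8\eta u+\chi_u\eta x_u$. We choose $q_u$ and the sign $\chi_u\in\{-1,1\}$ below.
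\end{enumerate}
For every $x$, the groups are listed in strictly decreasing order of distance, and all these distances exceed $1$. Let $Q_g$ be the probability that no point of a group before $g$ is present. Let $\pi$ be the probability that no point of any group is present. These numbers do not depend on $x$, and
\begin{equation}\label{eq:groups}
\K(F(x))=\pi+\sum_gQ_g\,\E\bigl[\K(P\cap g,F(x))\bigr].
\end{equation}

\emph{The midpoint group.} Here $Q_g=1$. Let $Z$ be the number of points of the group that are present. The sum of their distances exceeds the maximum by $10(Z-1)_+$, up to an error $2\eta(Z-1)_+$. Moreover, $\E(Z-1)_+\le\E\binom Z2\le T^2\tau^4/2$. So the group contributes
\[
\text{constant}-\rho\sum_{c\in A^-}\bigl(x_{u_c}+|x_{u_c}-\theta_c|\bigr)
\]
to \eqref{eq:groups}, up to an error $\eta T^2\tau^4=2\rho T^2\tau^2$.

\emph{The pair groups.} Group $c$ contributes
\[
Q_c\bigl(\tau(1-\tau)(d_c+d'_c)+\tau^2\max(d_c,d'_c)\bigr)
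=Q_c\Bigl(\tau-\frac{\tau^2}2\Bigr)(d_c+d'_c)+Q_c\,\rho\,|x_{u_c}+\sigma_cx_{v_c}-\theta_c|.
\]
The first term on the right is affine in $x$. The groups of the first two kinds have total probability at most $3T\tau$, so $1-Q_c\le3T\tau$. The absolute value is at most $4$. Hence replacing $Q_c$ by $1$ in the second term, for all $c$, causes a total error of at most $12\rho T^2\tau$.

\emph{The correction groups.} The linear terms obtained so far add up to $\eta\sum_u\ell_ux_u$, where the $\ell_u$ are explicit rationals with $\sum_u|\ell_u|\le T\tau^2/2+2T\tau$. Let $b_u=\tau^2w_u/2-\ell_u$, so that $\sum_u|b_u|\le3T\tau$. Write $Q'_u$ for the value of $Q_g$ at correction group $u$. For $u=1,\dots,D$ in turn, set $q_u=|b_u|/Q'_u$ and choose $\chi_u$ with $\chi_u|b_u|=b_u$. Then $Q'_u(1-q_u)=Q'_u-|b_u|$. So all $Q'_u$, and also $\pi$, are at least $1-6T\tau\ge0.994$, and the $q_u$ are valid probabilities. Group $u$ contributes a constant plus $\eta b_ux_u$, which makes the total linear coefficient of $x_u$ equal to $\rho w_u$.

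All numbers have polynomial length. Adding up, we obtain an efficiently computable $\kappa$ such that
\begin{equation}\label{eq:sim}
|\K(F(x))-\kappa-\rho H(x)|\le14\rho T^2\tau\le\rho\beta T\qquad\text{for all }x\in[-1,1]^D.
\end{equation}

\emph{Some $F(x)$ is optimal.} We have $\OPT\le\K(F(0))\le1+0.006\cdot11<1.1$. Thus, in an optimal solution $F$, every certain point has a center within distance $1.1$. The certain points form $2D$ pairs, and different pairs are at least $18$ apart. So each pair has exactly one center of its own, which serves both of its points.

If this center is $f$, the larger of its two distances is $1+|f-a_u|$ for the pair around $a_u$, and $1-\eta+|f-z_u|$ for the pair around $z_u$. Hence the largest distance of a certain point is $1+R$ for some $R\ge0$, and we can turn $F$ into some $F(x)$ by moving each center at most $R$. With probability $\pi$, only the certain points are present, and the move lowers $\K(P,F)$ by $R$. Otherwise it raises $\K(P,F)$ by at most $R$. Since $\pi>1/2$, the solution $F(x)$ is optimal.

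Finally, $\e\cdot\OPT\le2\e\le\rho\beta T$. By \eqref{eq:sim}, if $F$ is a $(1+\e)$-approximation, then $(\K(F)-\kappa)/\rho$ is within $2\beta T$ of $\min H$.
\end{proof}

\topic{Step 2: Encoding graph problems}

The two-variable terms of a kink function are convex. We can nevertheless express an arbitrary function of $x_u+x_v$ on a grid. We add a square to make it convex, and cancel the square by the parallelogram law.

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Take a simple graph on $\{1,\dots,N\}$ and an integer $2\le D\le N$. Let $\nu_i=i+2Ni^2$ and $L=\nu_N$. The sum $\nu_i+\nu_j$ determines $i+j$ through its residue modulo $2N$. It therefore determines $i^2+j^2$, and hence the multiset $\{i,j\}$.

We define three functions on the integers and extend them linearly between consecutive integers. Let $q(t)=t^2$. Let $\phi_0(t)=0$ if $t$ is one of the $\nu_i$, and $\phi_0(t)=1$ otherwise. Let $\phi(t)=0$ if $t=\nu_i+\nu_j$ for an edge $ij$, and $\phi(t)=1$ otherwise. For $X\in[-L,L]^D$, put
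\begin{align*}
W(X)={}&\sum_{u<v}\Bigl((\phi+q)(X_u+X_v)+q(X_u-X_v)-2q(X_u)-2q(X_v)\Bigr)\\
&+\sum_u\phi_0(X_u)+13LD\sum_u\dist(X_u,\mathbb Z).
\end{align*}
Without its last sum, $W$ has Lipschitz constant at most $(D-1)(12L+1)+1\le13LD$ in each coordinate. So rounding a coordinate to a nearest integer does not increase $W$. At integer points the squares cancel, and
\[
W(X)=\sum_{u<v}\phi(X_u+X_v)+\sum_u\phi_0(X_u).
\]
Thus $\min W=0$ if the graph has a clique of size $D$, and $\min W\ge1$ otherwise.

We claim that $H(x)=\frac4LW(Lx)$ is a kink function of size $T=N^{O(1)}$. A continuous piecewise linear function on an interval is an affine function plus $\sum_\theta\frac{J_\theta}2|t-\theta|$, where $J_\theta$ is the jump of its slope at $\theta$. For $q$ and $\phi+q$, all jumps lie in $\{0,1,2,3,4\}$. Each gives $2J_\theta$ copies of a term $|x_u\pm x_v-\theta/L|$ with $|\theta|\le2L$. For the one-variable parts of $W$, the jumps are integers of size $N^{O(1)}$ and occur at multiples of $1/2$ in $[-L,L]$. A negative jump gives $2|J_\theta|$ copies of $-|x_u-\theta/L|$. A positive jump gives $J_\theta$ copies of $|x_u+x_u-2\theta/L|$. The affine parts have coefficients of size $N^{O(1)}$. This proves the claim.

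Now $\min H$ is either $0$ or at least $4/L$. Lemma~\ref{lm:sim} with $\beta=1/(2LT)$ distinguishes the two cases, using $k=2D$ and $n,1/\e\le N^{O(1)}$. The instance has a certain point, so the reduction applies to both models. The theorem follows from Lemma~\ref{lm:clique}.
\end{proof}

For the dependence on $\e$, we need a kink function whose size and gap are both linear.

\begin{proof}[Proof of Theorem~\ref{thm:exist}, part 2]
For a graph as in Lemma~\ref{lm:gap}, with edge set $E$, let
\[
H(x)=\sum_{uv\in E}\bigl(|x_u+x_v|+x_u+x_v\bigr)-\sum_u(1+x_u)+(2\Delta+1)\sum_u(1-|x_u|).
\]
This is a kink function of size $T=(2\Delta+1)N$. The first two sums together are $(2\Delta+1)$-Lipschitz in each coordinate, so $H$ attains its minimum on $\{-1,1\}^N$. At such a point, $H(x)=4e(U)-2|U|$ with $U=\{u:x_u=1\}$. By \eqref{eq:alpha}, $\min H=-2\alpha$.

Apply Lemma~\ref{lm:sim} with the constant $\beta=\gamma/(8\Delta+4)$. Then $n=N^{O(1)}$ and $\e=\Theta(N^{-2})$, and a $(1+\e)$-approximation determines $\alpha$ up to $\gamma N/4$. Both lower bounds follow from Lemma~\ref{lm:gap}.
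\end{proof}

\subsection{Locational uncertainty model}

A node cannot occupy two locations at once. So the probability that two locations are both empty is slightly smaller when they share a node. This gives a direct reduction with a larger gap.

\begin{proof}[Proof of Theorem~\ref{thm:loc}, part 2]
Take a graph and an integer $a$ as in Lemma~\ref{lm:gap}. Let $p=1/(10\Delta N)$ and $k=2N-a$. Each vertex $u\in\{1,\dots,N\}$ has an \emph{anchor} at $10u$ and a \emph{site} at $10u+1$. The nodes are as follows.
\begin{enumerate}
\item Each anchor holds one node with probability $1$.
\item Each edge $uv$ has a node that is at the site of $u$ with probability $p$, at the site of $v$ with probability $p$, and at the first anchor otherwise.
\item Each vertex $u$ has $\Delta-\deg(u)$ further nodes. Each of them is at the site of $u$ with probability $p$, and at the first anchor otherwise.
\end{enumerate}
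Some site is occupied with probability at most $\Delta Np=1/10$. Placing centers at all anchors shows that $\OPT\le1/10$.

Consider an optimal solution, and let $R\le1/10$ be the largest distance from an anchor to its nearest center. These $N$ centers are distinct. Move each of them onto its anchor. With probability at least $9/10$, this lowers $\K(P,F)$ from $R$ to $0$. Otherwise it raises $\K(P,F)$ by at most $R$. So the solution stays optimal.

Now every site has a center within distance $1$. Each remaining center is at distance less than $1$ from at most one site. We move it onto that site, or delete it if there is none. Adding centers never increases the cost. Hence some optimal solution consists of all anchors and exactly $N-a$ sites.

Let $U$ be the set of the $a$ vertices whose sites have no center. The cost is the probability that one of these sites is occupied, namely
\[
1-(1-p)^{\Delta a-2e(U)}(1-2p)^{e(U)}=1-(1-p)^{\Delta a}\Bigl(1-\frac{p^2}{(1-p)^2}\Bigr)^{e(U)}.
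\]
Let $K_0=1-(1-p)^{\Delta a}\le1/10$ and $\e=\gamma Np^2=\Theta(1/N)$. If $\alpha\ge a$, then $\OPT=K_0$. If $\alpha\le a-\gamma N$, then $e(U)\ge\gamma N$ by \eqref{eq:alpha}, and
\[
\OPT\ge K_0+\tfrac9{10}\bigl(1-\exp(-\e)\bigr)\ge K_0+\e/2>(1+\e)K_0.
\]
So a $(1+\e)$-approximation distinguishes the two cases, and Lemma~\ref{lm:gap} applies.
\end{proof}

\section{Approximation Schemes}

In this section, we prove the first parts of Theorems~\ref{thm:exist} and~\ref{thm:loc}. Both algorithms generate a list of solutions and return the cheapest one according to \eqref{eq:cost}.

Discard the locations of probability zero. If at most $k$ remain, then $\OPT=0$. Otherwise $k<n$, and in every solution two locations share a nearest center. So $\OPT$ is at least half the smallest gap in $S$ times the smallest positive probability. It is also at most the diameter of $S$. By trying polynomially many scalings by powers of two, we may assume that $1/4\le\OPT\le1/2$. We also assume that $1/\e$ is an integer and at least $100$. It suffices to find a solution of cost $\OPT+O(\e)$.

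\begin{lemma}\label{lm:cand}
In time $(n/\e)^{O(1)}$, one can compute a finite set $C\subset\R$ that contains a solution $F^*$ with $\K(F^*)\le\OPT+2\e$.
\end{lemma}

\begin{proof}
Let $C$ contain each $s\in S$ and the points $s\pm\e(1+\e)^l$, for all integers $l\ge0$ with $\e(1+\e)^l\le\mathrm{diam}(S)$. Take an optimal solution in the convex hull of $S$. Move each center $f$ towards its nearest location until it meets $C$. It moves by at most $\e+\e\,\dist(f,S)$. So the cost becomes at most $(1+\e)\OPT+\e$.
\end{proof}

We fix this $F^*$, and from now on consider only solutions inside $C$. Call an objective \emph{separable} if it has the form $\sum_{s\in S}\varphi_s(\dist(s,F))$ with $\varphi_s\ge0$. Form a directed graph on $C\cup\{-\infty,+\infty\}$ with an arc $(c,c')$ for all $c\le c'$, except $(-\infty,+\infty)$. Give this arc the cost
\[
\sum_{s\in S,\ c<s\le c'}\varphi_s\bigl(\min(s-c,c'-s)\bigr).
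\]
Solutions correspond to walks with $k+1$ arcs from $-\infty$ to $+\infty$, and the objective is the cost of the walk. So a separable objective can be minimized by the usual dynamic program, in time $(n/\e)^{O(1)}$ if the $\varphi_s$ can be evaluated in that time.

\subsection{Existential uncertainty model}

\topic{Step 1: Replacing the objective by a tangent}

Let $\mu_i=-\ln(1-p_i)\in[0,\infty]$. For a piecewise constant function $\lambda:[0,\infty)\to[0,1]$, define
\[
U_\lambda(F)=\int_0^\infty(1-\lambda+\lambda\ln\lambda)\,dt+\sum_i\mu_i\int_0^{\dist(s_i,F)}\lambda\,dt,
\]
with the conventions $0\ln0=0$ and $\infty\cdot0=0$. The first term is nonnegative and does not depend on $F$. The second term is separable.

\begin{lemma}\label{lm:tangent}
For all $F$ and $\lambda$, we have $\K(F)\le U_\lambda(F)$. If $\lambda\le G_F$ everywhere, then
\[
U_\lambda(F)\le\K(F)+4\int_0^\infty\bigl(\sqrt{G_F}-\sqrt\lambda\bigr)^2dt.
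\]
\end{lemma}

\begin{proof}
Write $G=G_F$. Since $-\ln G(t)=\sum_{i:\dist(s_i,F)>t}\mu_i$, equation \eqref{eq:cost} gives
\[
U_\lambda(F)-\K(F)=\int_0^\infty\Bigl(G-\lambda+\lambda\ln\frac\lambda G\Bigr)dt.
\]
The integrand is $G$ where $\lambda=0$, and $+\infty$ where $\lambda>0=G$. Elsewhere, the inequalities $1-1/z\le\ln z\le z-1$ show that it lies between $0$ and $(G-\lambda)^2/G$. For $\lambda\le G$, the latter is at most $4(\sqrt G-\sqrt\lambda)^2$.
\end{proof}

\topic{Step 2: Enumerating the tangents}

We need a constructive form of the entropy bound for monotone functions (\cite{BS67}, see also~\cite[Theorem 2.7.5]{VW96}). Appendix~\ref{app:mono} contains the short proof.

\begin{lemma}\label{lm:mono}
Let $1/\delta$ be a positive integer. In time $2^{O(1/\delta)}$, one can list step functions $[0,1)\to[0,1]$ such that, for every nonincreasing $f:[0,1]\to[0,1]$, some listed $\hat f$ satisfies $\hat f\ge f$ and $\int_0^1(\hat f-f)^2\le16\delta^2$. For $\delta=1$, the constant function $1$ suffices.
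\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exist}, part 1]
The function $f=1-\sqrt{G_{F^*}}$ is nonincreasing. Since $\K(F^*)\le1$, Markov's inequality gives $f(t)\le1-G_{F^*}(t)\le1/t$.

For $l\ge0$, let $\delta_l=1/\lceil2^{-l/4}\e^{-1/2}\rceil$. Apply Lemma~\ref{lm:mono} on $[0,1)$ with accuracy $\delta_0$. Apply it also on each interval $[2^l,2^{l+1})$ with accuracy $\delta_l$, after rescaling the interval and the range $[0,2^{-l}]$. Choosing one function on every interval yields a function $\hat f:[0,\infty)\to[0,1]$. There is only one choice when $\delta_l=1$, and the other values $1/\delta_l$ sum to $O(1/\sqrt\e)$. So we obtain $2^{O(1/\sqrt\e)}$ functions. One of them satisfies $\hat f\ge f$ and
\[
\int_0^\infty(\hat f-f)^2\,dt\le16\e+\sum_{l\ge0}2^l\cdot4^{-l}\cdot16\cdot2^{l/2}\e=O(\e).
\]
For this function, $\lambda=(1-\hat f)^2$ is at most $G_{F^*}$. Lemma~\ref{lm:tangent} gives $U_\lambda(F^*)\le\K(F^*)+O(\e)$.

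The algorithm rounds each finite $\mu_i$ up to a rational number, within a factor $1+\e$. It then minimizes the separable part of $U_\lambda$ for every listed $\hat f$. The required integrals involve only $n^{O(1)}$ of the intervals, and can be evaluated in time $(n/\e)^{O(1)}$. For the function $\hat f$ above, the minimizer $F$ satisfies
\[
\K(F)\le U_\lambda(F)\le(1+\e)U_\lambda(F^*)\le\OPT+O(\e).\qedhere
\]
\end{proof}

\subsection{Locational uncertainty model}

In this model, $-\ln G_F(t)$ is no longer separable. We split off the separable quantity $M(t)=\sum_im_i(t)$ by writing
\[
G_F(t)=e^{-M(t)}\prod_ig(m_i(t)),\qquad g(y)=(1-y)_+\,e^y\quad(y\ge0).
\]
The function $g$ is nonincreasing, takes values in $[0,1]$, and satisfies
\begin{align}
0\le g(y)g(y')-g(y+y')&\le e^2yy',\label{eq:g1}\\
g(y')-g(y)&\le e\,y\,(y-y')\qquad\text{for }y'\le y.\label{eq:g2}
\end{align}
In \eqref{eq:g1}, both terms vanish if $\max(y,y')\ge1$. Otherwise we use $0\le(1-y)(1-y')-(1-y-y')_+\le yy'$. Inequality \eqref{eq:g2} holds because the derivative of $g$ is $-ye^y$ on $[0,1)$ and zero beyond $1$.

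\topic{Step 1: Merging the nodes}

Let $B=1/\e$ and $\mathcal T=\{0,\e,2\e,\dots\}$. A map $h$ from the nodes to $\{1,\dots,B\}$ divides them into buckets. For a solution $F$, define
\[
y_b(t)=\sum_{i:h(i)=b}m_i(t),\qquad G^h_F(t)=e^{-M(t)}\prod_bg(y_b(t)),\qquad\K_h(F)=\e\sum_{t\in\mathcal T}\bigl(1-G^h_F(t)\bigr).
\]
Equivalently, $G^h_F(t)=\prod_b(1-y_b(t))_+$. Let $\mathcal H$ be an explicit family of $(n/\e)^{O(1)}$ maps such that any two nodes share a bucket with probability at most $1/B$ under a random $h\in\mathcal H$~\cite{CW79}.

\begin{lemma}\label{lm:hash}
For all $h$ and $F$, we have $\K(F)\le\K_h(F)$. Some $h\in\mathcal H$ satisfies $\K_h(F^*)\le(1+8\e)(\K(F^*)+\e)$.
\end{lemma}

\begin{proof}
Fix $F$ and $t$, and merge the nodes into their buckets one at a time. By \eqref{eq:g1},
\[
0\le G_F-G^h_F\le e^{2-M}\sum_{i<i':\ h(i)=h(i')}m_im_{i'}.
\]
Since $M^2/2\le e^M-1$ and $G_F\le e^{-M}$, the expectation of the right side over $h\in\mathcal H$ is at most
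\[
e^{2-M}\,\frac{M^2}{2B}\le8\e(1-e^{-M})\le8\e(1-G_F).
\]
As $1-G_F$ is nonincreasing, $\e\sum_{t\in\mathcal T}(1-G_F(t))$ lies between $\K(F)$ and $\K(F)+\e$. Both claims follow by summing over $t$.
\end{proof}

\topic{Step 2: Reducing to few separable objectives}

Each $y_b(t)$ is a separable objective. For $\lambda:\mathcal T\to[0,1]$, so is
\[
\Lambda(F)=\e\sum_{t\in\mathcal T}\lambda(t)M(t).
\]
Call $\lambda$ \emph{admissible} if it is nondecreasing, takes values in $\{0,\e,\dots,1-\e\}$, and equals $1-\e$ for $t\ge B$. Below, starred quantities refer to $F^*$ and unstarred ones to $F$.

\begin{lemma}\label{lm:check}
Let $h$ be the map given by Lemma~\ref{lm:hash}. There are an admissible $\lambda$ and a set $Y$ of at most $B(1+\ln B)$ pairs $(b,t)$, with $t\in\mathcal T\cap[0,B]$, such that:
\begin{enumerate}
\item $\Lambda(F^*)\le1$, and $y^*_b(t)\le1$ for all $(b,t)\in Y$.
\item If $\Lambda(F)\le\Lambda(F^*)+\e$ and $y_b(t)\le y^*_b(t)+\e$ for all $(b,t)\in Y$, then $\K(F)\le\OPT+O(\e)$.
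\end{enumerate}
\end{lemma}

\begin{proof}
Write $G^*=G^h_{F^*}$ and $G=G^h_F$. Since $\K_h(F^*)\le1$ and $G^*$ is nondecreasing, we have $G^*(t)\ge1-\e$ for $t\ge B$. In particular, $y^*_b(t)\le\e$ for such $t$. Let $\lambda(t)$ be $\min(G^*(t),1-\e)$ rounded down to a multiple of $\e$. Then $\lambda$ is admissible and $0\le G^*-\lambda\le\e$. Moreover,
\[
\lambda M^*\le e^{-M^*}M^*\le1-e^{-M^*}\le1-G^*,
\]
so $\Lambda(F^*)\le\K_h(F^*)\le1$.

Let $t_0\le B$ be the first point of $\mathcal T$ with $G^*(t_0)\ge\e$. Then $M^*(t_0)\le\ln B$, and $y^*_b(t)<1$ for $t\ge t_0$. The integer $L_b(t)=\max(1,\lceil By^*_b(t)\rceil)$ is nonincreasing in $t$ and equals $1$ for $t\ge B$. Put $(b,t)$ in $Y$ if $t=t_0$, or if $t>t_0$ and $L_b(t)<L_b(t-\e)$. Then
\[
|Y|\le\sum_bL_b(t_0)\le B+BM^*(t_0)\le B(1+\ln B),
\]
and the first property holds.

Now let $F$ satisfy the hypothesis of the second property. For a bucket $b$ and $t\ge t_0$ in $\mathcal T$, let $t'\le t$ be largest with $(b,t')\in Y$. Then $L_b(t')=L_b(t)$, and hence
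\begin{equation}\label{eq:dom}
y_b(t)\le y_b(t')\le y^*_b(t')+\e\le y^*_b(t)+2\e.
\end{equation}
We claim that, at every $t\in\mathcal T$,
\begin{equation}\label{eq:point}
G^*-G\le\lambda\,(M-M^*)+7\e(1-G).
\end{equation}
For $t<t_0$, we have $\lambda=0$ and $G^*-G\le\e-G\le\e(1-G)$. For $t\ge t_0$, we use the identity
\[
G^*-G=G^*\bigl(1-e^{-(M-M^*)}\bigr)+e^{-M}\Bigl(\prod_bg(y^*_b)-\prod_bg(y_b)\Bigr).
\]
Split $G^*$ as $\lambda+(G^*-\lambda)$ in the first term. The factor $1-e^{-(M-M^*)}$ is at most $M-M^*$, and also at most $1-e^{-M}$. So the first term is at most $\lambda(M-M^*)+\e(1-e^{-M})$. By \eqref{eq:g2} and \eqref{eq:dom}, the second term is at most
\[
e^{-M}\sum_b\bigl(g(y^*_b)-g(y_b)\bigr)_+\le2e\e\,Me^{-M}\le2e\e\,(1-e^{-M}).
\]
Since $1-e^{-M}\le1-G$ and $1+2e<7$, this proves \eqref{eq:point}.

Multiplying \eqref{eq:point} by $\e$ and summing over $\mathcal T$, we obtain
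\[
\K_h(F)-\K_h(F^*)\le\Lambda(F)-\Lambda(F^*)+7\e\K_h(F)\le\e+7\e\K_h(F).
\]
The second property now follows from Lemmas~\ref{lm:cand} and~\ref{lm:hash}.
\end{proof}

It remains to handle several separable objectives at once. The next lemma computes an approximate Pareto set in the sense of~\cite{PY00}, while keeping the number of objectives out of the exponent of $n$. See Appendix~\ref{app:pareto} for the proof.

\begin{lemma}\label{lm:pareto}
Let $\Phi_1,\dots,\Phi_D$ be separable objectives whose arc costs are rationals computable in time $(n/\e)^{O(1)}$. In time $(D/\e)^{O(D)}n^{O(1)}$, one can compute a list of solutions with the following property. For every solution $F'\subseteq C$ with $\max_j\Phi_j(F')\le1$, some listed $F$ satisfies $\Phi_j(F)\le\Phi_j(F')+\e$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:loc}, part 1]
Enumerate all $h\in\mathcal H$, all admissible $\lambda$, and all sets $Y$ of the size and range stated in Lemma~\ref{lm:check}. Since $|\mathcal T\cap[0,B]|=B^2+1$, there are $B^{O(B)}$ choices of $\lambda$ and $B^{O(B\log B)}$ choices of $Y$. For each triple, apply Lemma~\ref{lm:pareto} to $\Lambda$ and the objectives $y_b(t)$ with $(b,t)\in Y$. Here $D=O(B\log B)$, and the arc costs of $\Lambda$ are easy to compute because $\lambda$ is constant from $B$ on. The total time is $2^{O(B\log^2B)}n^{O(1)}$. By Lemma~\ref{lm:check}, one of the lists contains a solution of cost $\OPT+O(\e)$.
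\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABB23} F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, and J.~Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In \emph{FOCS}, 2023.
\bibitem{ALW14} A.~Abboud, K.~Lewi, and R.~Williams. Losing weight by gaining edges. In \emph{ESA}, 2014.
\bibitem{AP02} P.~K. Agarwal and C.~M. Procopiuc. Exact and approximation algorithms for clustering. \emph{Algorithmica}, 33, 2002.
\bibitem{AS19} A.~Aouad and D.~Segev. The ordered $k$-median problem: surrogate models and approximation algorithms. \emph{Math. Program.}, 177, 2019.
\bibitem{BS67} M.~\v S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73, 1967.
\bibitem{BBC26} L.~Blank, K.~Bringmann, P.~Chalermsook, Karthik C.~S., B.~Kolbe, H.~Le, and G.~van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265, 2026.
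\bibitem{CW79} J.~L. Carter and M.~N. Wegman. Universal classes of hash functions. \emph{J. Comput. Syst. Sci.}, 18, 1979.
\bibitem{CHKX06} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72, 2006.
\bibitem{CKSS26} V.~Cohen-Addad, Karthik C.~S., D.~Saulpic, and C.~Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.
\bibitem{CM08} G.~Cormode and A.~McGregor. Approximation algorithms for clustering uncertain data. In \emph{PODS}, 2008.
\bibitem{Din07} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54, 2007.
\bibitem{Din16} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{DF95} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. \emph{Theor. Comput. Sci.}, 141, 1995.
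\bibitem{FG88} T.~Feder and D.~Greene. Optimal algorithms for approximate clustering. In \emph{STOC}, 1988.
\bibitem{GMMM26} J.~Gelten, M.~Monemizadeh, N.~M\"uller, and A.~Munteanu. A linear-time approximation scheme for probabilistic $k$-center in high dimensions. arXiv:2612.32983, 2026.
\bibitem{GR13} V.~Goyal and R.~Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. \emph{Oper. Res. Lett.}, 41, 2013.
\bibitem{GM09} S.~Guha and K.~Munagala. Exceeding expectations and clustering uncertain data. In \emph{PODS}, 2009.
\bibitem{HT91} R.~Hassin and A.~Tamir. Improved complexity bounds for location problems on the real line. \emph{Oper. Res. Lett.}, 10, 1991.
\bibitem{HL17} L.~Huang and J.~Li. Stochastic $k$-center and $j$-flat-center problems. In \emph{SODA}, 2017. arXiv:1607.04989.
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
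\bibitem{KM19} A.~Krivo\v sija and A.~Munteanu. Probabilistic smallest enclosing ball in high dimensions via subgradient sampling. In \emph{SoCG}, 2019.
\bibitem{MR17} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
\bibitem{MT83} N.~Megiddo and A.~Tamir. New results on the complexity of $p$-center problems. \emph{SIAM J. Comput.}, 12, 1983.
\bibitem{MSF14} A.~Munteanu, C.~Sohler, and D.~Feldman. Smallest enclosing ball for probabilistic data. In \emph{SoCG}, 2014.
\bibitem{PY91} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43, 1991.
\bibitem{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
\bibitem{SS21} D.~Segev and S.~Singla. Efficient approximation schemes for stochastic probing and prophet problems. In \emph{EC}, 2021.
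\bibitem{VW96} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WZ15} H.~Wang and J.~Zhang. One-dimensional $k$-center on uncertain data. \emph{Theor. Comput. Sci.}, 602, 2015.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:mono}}\label{app:mono}

We use the adaptive subdivision of Birman and Solomjak~\cite{BS67}. Start with $[0,1)$, and halve an interval $[a,b)$ whenever $(b-a)(f(a)-f(b))^2>\delta^3$. The total decrease of $f$ is at most $1$. So at most $\min\{2^l,(2^l\delta^3)^{-1/2}\}$ intervals of length $2^{-l}$ are halved. We sum the first bound over $2^l\le1/\delta$ and the second over $2^l>1/\delta$. This gives at most $6/\delta$ halvings, and hence at most $7/\delta$ final intervals.

On a final interval $[a,b)$, let $\hat f$ be $f(a)$ rounded up to a multiple of $\delta$. Then $f\le\hat f\le1$, and
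\[
\int_0^1(\hat f-f)^2\le\sum_{[a,b)}(b-a)\Bigl(2(f(a)-f(b))^2+2\delta^2\Bigr)\le\frac7\delta\cdot2\delta^3+2\delta^2=16\delta^2.
\]
The function $\hat f$ is described by a binary tree with at most $6/\delta$ internal nodes, together with a nonincreasing sequence of at most $7/\delta$ values from $\{0,\delta,\dots,1\}$. There are $2^{O(1/\delta)}$ such descriptions, and we list them all.\qed

\section{Proof of Lemma~\ref{lm:pareto}}\label{app:pareto}

We build the walks by repeated halving, so that rounding errors accumulate only $\ell=\lceil\log_2(k+1)\rceil$ times. Let $\zeta=\e/(4\ell)$, so that $(1+\zeta)^\ell\le1+\e/2$. Label each arc with the vector of its $D$ costs, each increased by $\e/(4(k+1))$. The label of a walk is the sum of the labels of its arcs.

For $a=1,\dots,k+1$ and each pair of vertices, we compute a list of walks with $a$ arcs between them. For $a=1$, the list holds the arc, if it exists. For $a>1$, form all concatenations of a listed walk with $\lfloor a/2\rfloor$ arcs and a listed walk with $\lceil a/2\rceil$ arcs. Delete those whose label has a coordinate larger than $2$. Among walks whose labels $v$ have the same vector $(\lfloor\log_{1+\zeta}v_j\rfloor)_{j\le D}$, keep only one.

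Consider any walk with $a$ arcs whose label is at most $1+\e/4$ in every coordinate. We claim that the corresponding list has a walk whose label is at most $(1+\zeta)^{\lceil\log_2a\rceil}$ times as large in every coordinate. By induction, the two halves have such replacements, with exponent $\lceil\log_2a\rceil-1$. Their concatenation is not deleted, because $(1+\e/2)(1+\e/4)\le2$. The walk kept in its place loses at most one more factor $1+\zeta$. This proves the claim.

We output the list of walks with $k+1$ arcs from $-\infty$ to $+\infty$. Applying the claim to a walk of $F'$ gives a listed $F$ with
\[
\Phi_j(F)\le(1+\e/2)\bigl(\Phi_j(F')+\e/4\bigr)\le\Phi_j(F')+\e\qquad\text{for all }j.
\]
Each rounded coordinate takes $O(\zeta^{-1}\log(k/\e))=O(\ell^2/\e^2)$ values. So the running time is $(\ell/\e)^{O(D)}n^{O(1)}$. Finally, $\ell^r\le r!\,e^\ell$ for every integer $r\ge0$, and $e^\ell=n^{O(1)}$. Taking $r=O(D)$ bounds the running time by $(D/\e)^{O(D)}n^{O(1)}$.\qed

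\end{document}
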